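\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ld}{\ell_\delta}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Minimax Rates of PAC Learning\\ from Adversarially Corrupted Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adversarial multi-source PAC learning problem is studied, in which $n$ sources hold $m$ i.i.d.\ examples each, and an adversary who sees all $N=nm$ examples rewrites $s=\eps n\le n/3$ of the sources. Let $d$ be the VC dimension, let $1-\delta$ be the confidence, and let $L=\log(eN/d)$. In the agnostic case, the minimax excess risk is shown to be of order $\sqrt{(d+\log(1/\delta))/N}+\eps/\sqrt m$ for every class and all values of the parameters. It is attained through a bounded and exactly unbiased embedding of each source. In the realizable case, the minimax error for the worst class is shown to be of order
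\[
\frac{d+s+\log(1/\delta)+\min\{ds,\sqrt{dsL}\}}{N}
\]
whenever $\eps L\le\max\{1,n/d\}$ or $L\ge ds$. For the remaining parameters, our bounds differ by a factor $O(\eps L)$. Thus the optimal PAC rate and the known cost $\eps/m$ of corruption do not simply add. The realizable rate is attained by a vote of three maximum entropy distributions, whose entropy is measured with any $s$ sources left out. The case $m=1$ determines, up to constants, the minimax rate of PAC learning with nasty noise.
\end{abstract}
{\bf Key words:} Adversarial sources, mean embedding, minimax rate, nasty noise, PAC learning.

\section{Introduction}

This paper concerns learning from $n$ data sources, up to $s$ of which have been tampered with. Every source initially holds $m$ independent examples from one unknown distribution. An adversary reads all $N=nm$ examples, selects at most $s$ sources, and rewrites them. The learner receives the result and must output a predictor with small risk. We ask for the smallest achievable error in terms of $n$, $m$, $s$ and the VC dimension $d$ of the hypothesis class.

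Data of this kind arise in federated learning and in crowdsourcing, where one faulty or dishonest participant controls a whole block of examples. With $m=1$, the problem is PAC learning with nasty noise \cite{BEK}, a standard model of data poisoning.

The problem was formulated by Konstantinov, Frantar, Alistarh and Lampert \cite{KFAL}. Their learner discards the sources that look different from most others and pools the rest. With $\eps=s/n$, its excess risk is of order $\sqrt{d/N}+\eps\sqrt{(d+\log n)/m}$ when the corrupted set is fixed in advance, and there is a further loss when that set depends on the data. Their lower bound is of order $\eps/m$. Jain and Orlitsky \cite{JO} removed $d$ from the second term of the upper bound, at the price of logarithmic factors. To our knowledge, the minimax rate has remained open in both the agnostic and the realizable case.

There are three obstacles: (1) corrupted sources cannot be identified reliably when $m$ is small; (2) trimming and medians leave either a logarithmic factor or a bias that does not vanish with $n$; and (3) the known optimal PAC learners rely on independence between parts of the sample, which is lost once the adversary can write into one part what it has read in another.

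The same data layout appears in the work of Zou, Liang, Poor and Shi \cite{ZLPS} on detecting $s$ anomalous sequences among $n$ sequences of length $m$. They compute an unbiased statistic from a bounded mean embedding, and they score each sequence by leaving it out and comparing it with the pool of the others. Boundedness keeps the influence of the anomalous sequences on the pool small. Their converse uses the most extreme of many typical sequences to imitate an anomalous one. Our arguments bear some resemblance to these. A bounded unbiased embedding of an entire source solves the agnostic case. In the realizable case, we measure the entropy of a randomized hypothesis with any $s$ sources left out. Our converse uses the most extreme of many typical points, namely heavy points that happen to be absent from the sample.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants, and logarithms are natural.

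\subsection{Main Contributions}

(1) For every class of bounded losses, we construct a learner whose excess risk is of the order of the clean Rademacher bound for $N$ examples plus $\eps/\sqrt m$. This rate is minimax optimal for every VC class.

(2) For realizable classification, we construct a learner that replaces the term $dL/N$ of empirical risk minimization, where $L=\log(eN/d)$, by $(d+\sqrt{dsL}+\eps dL)/N$. This is our main technical result.

(3) We prove that every learner, proper or not, suffers an error of order $\min\{ds,\sqrt{dsL}\}/N$ on some class. Hence the natural guess $d/N+\eps/m$ for the realizable rate is false. The upper and lower bounds match except in a range of parameters described in Remark~\ref{rem:gap}, which we leave open.

(4) For $m=1$ that range is empty, and we obtain the minimax rate of PAC learning with nasty noise up to constants.

\subsection{Related Work}

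Qiao and Valiant \cite{QV} showed that $\eps/\sqrt m$ is the optimal error for learning a distribution on a finite alphabet from untrusted batches. Our agnostic lower bound is their two-point argument. Efficient algorithms with an extra factor $\sqrt{\log(1/\eps)}$ appear in \cite{JO0,CLM}, and VC classes are treated with the same factor in \cite{JO}. Minsker \cite{Minsker} used contraction to obtain uniform bounds for estimators of median-of-means type. Those bounds contain a normal approximation error that persists when $m$ is fixed, whereas our embedding has no bias.

Without corruption, the optimal realizable rate is $(d+\log(1/\delta))/N$, as Hanneke \cite{Hanneke} proved following Simon \cite{Simon}. Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy \cite{AHLZ} showed that a majority of three consistent hypotheses is optimal in expectation, and Rawal and Zhivotovskiy \cite{RZ} obtained the high probability statement through higher moments. Lemma~\ref{lem:overlap} is an abstract form of that result, and we claim no novelty for it. What is new is a way to choose the three voters so that the adversary has only limited power to correlate them.

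Under i.i.d.\ noise of rate $\eps$ with $m=1$, the error $O(\eps+(d+\log(1/\delta))/n)$ is achievable \cite{AHV}. Our additional term is therefore a price of adaptivity. A term of similar shape appears in \cite{HLZ}, but only for proper learners. Our lower bound uses the sparse class and the coupon collector effect familiar from lower bounds for consistent learners \cite{AO}.

If the adversary also knows the test point, the realizable rate is $\Theta(ds/n)$ \cite{HKMMM}, and Proposition~\ref{prop:base}(b) uses the partition-and-vote method of that literature. Adaptive insertion of correctly labeled examples is studied in \cite{LPS,Mehrotra}, where a full logarithmic loss is shown when the number of insertions may be large. We instead quantify the loss as a function of the budget $s$. The preprints \cite{RZ,LPS,Mehrotra} are described from memory, and none of our proofs relies on them.

\subsection{Organization of the Paper}

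Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} gives the learners and their guarantees, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} lists the remaining questions. The proofs are in the appendices.

\section{Problem Statement}\label{sec:model}

The clean data are $S=(S_1,\ldots,S_n)$, where $S_i=(z_{i1},\ldots,z_{im})$ and all $z_{ij}$ are i.i.d.\ from $P$. The adversary knows $P$, $S$ and the learning rule. It chooses $B^*\subset\{1,\ldots,n\}$ with $|B^*|\le s$ and produces sources $T=(T_1,\ldots,T_n)$ of size $m$ with $T_i=S_i$ for $i\notin B^*$. This is the flexible-set adversary of \cite{KFAL}. The learner sees $T$ and knows $s$. We assume $\eps=s/n\le1/3$ and $\delta\le1/100$, and we write $\ld=\log(1/\delta)$. We ignore questions of measurability, which do not arise on countable domains.

In classification, $z=(x,y)$ with $y\in\{0,1\}$, and $\cH$ is a class of VC dimension $d$ with $1\le d\le N$. The learner may output any classifier $\hat h$. Its excess risk is $P(\hat h(x)\ne y)-\inf_{h\in\cH}P(h(x)\ne y)$. We call $P$ \emph{realizable} if $y=h^*(x)$ for some $h^*\in\cH$. We set $L=\log(eN/d)$, so that $d\le dL\le N$. By Sauer's lemma, $\cH$ has at most $e^{dL}$ label patterns on any $N$ points.

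\begin{definition}
The agnostic minimax error $\cE_{\rm ag}(\cH)$ is the infimum of all $\gamma$ for which some learner, possibly randomized, has excess risk at most $\gamma$ with probability at least $1-\delta$, for every $P$ and every adversary.
\end{definition}

\begin{definition}
The realizable minimax error $\cE_{\rm re}(\cH)$ is defined in the same way with $P$ restricted to be realizable. Its supremum over classes of VC dimension $d$ is denoted by $\cE_{\rm re}(d)$.
\end{definition}

\textbf{An example with one sample per source.} If $m=1$, the adversary replaces any $s$ of the $n$ examples after seeing them all. This is the nasty noise model with a fixed budget.

\section{Learners and Performance Guarantee}\label{sec:upper}

We first treat the agnostic case, then the realizable case, and finally the example.

\subsection{Agnostic Case}

Here we allow any class $\cF=\{f_h\}$ of loss functions with values in $[0,1]$. Write $Pf=\mE f(z)$, and let $\Rad_N=\mE\sup_{f\in\cF}|N^{-1}\sum_{i,j}\sigma_{ij}f(z_{ij})|$, where the $\sigma_{ij}$ are independent random signs.

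The average of $f$ over one source fluctuates on the scale $1/\sqrt m$, but the adversary can move it by a constant. We need a bounded statistic that is sensitive on the smaller scale and whose mean depends on $P$ only through $Pf$. Let $\iota=\sqrt{-1}$ and $\omega=1/(36\sqrt m)$, and embed a source by
\[
\Phi_f(z_1,\ldots,z_m)=\prod_{j=1}^m\big(1+\iota\omega f(z_j)\big).
\]
Like the unbiased statistic in \cite{ZLPS}, this product contains no diagonal terms when it is expanded. Consequently
\[
\mE\,\Phi_f(S_i)=g(Pf),\quad\text{where } g(\theta)=(1+\iota\omega\theta)^m,
\qquad\text{and}\qquad |\Phi_f|\le(1+\omega^2)^{m/2}\le2 .
\]
The curve $g$ winds around the origin, so a rough estimate is needed to select a branch. Let $\theta_0(f)$ be a median of the $n$ source averages of $f$ in $T$, and define
\begin{equation}\label{eq:est}
\hat\theta(f)\in\mathop{\arg\min}_{\theta\in[0,1]:\ |\theta-\theta_0(f)|\le18/\sqrt m}
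\Big|g(\theta)-\frac1n\sum_{i=1}^n\Phi_f(T_i)\Big| .
\end{equation}
The learner outputs an $h$ that minimizes $\hat\theta(f_h)$ to within $1/N$.

\begin{theorem}\label{thm:ag}
For every $P$ and every adversary, with probability at least $1-\delta$,
\[
\sup_{f\in\cF}|\hat\theta(f)-Pf|\le C\Big(\Rad_N+\sqrt{\frac{\ld}{N}}+\frac{\eps}{\sqrt m}\Big).
\]
The excess risk of the learner obeys the same bound with a larger constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ag}.
\end{proof}

The cost of the adversary thus involves neither the complexity of the class nor $\log n$. The estimator does not use $s$, $\delta$ or $\Rad_N$.

\subsection{Realizable Case}

We say that $h$ \emph{errs on} a source if it mislabels at least one of its examples. We begin with two simple learners.

\begin{proposition}\label{prop:base}
Let $P$ be realizable. Each of the following holds with probability at least $1-\delta$.

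(a) Every $h\in\cH$ that errs on at most $s$ sources of $T$ has error at most $C(dL+s+\ld)/N$.

(b) Split the sources into $\max\{1,3s\}$ equal groups, discarding any remainder, and run Hanneke's learner on each group. The majority vote has error at most $C(d+ds+\ld)/N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

The loss in (a) comes from hypotheses that fit all the data and still err on a set of mass $dL/N$. On clean data, a vote of three independent hypotheses removes this loss, because their error sets barely overlap. An adversary, however, can use a few examples to steer all three to the same bad hypothesis, and validation cannot reveal this.

We therefore let each voter spread its weight as widely as possible over the hypotheses that fit its data. A distribution of nearly maximal entropy is close to uniform, which leaves little room for steering. The adversary could fake entropy with its own examples, so we measure entropy with the least favorable $s$ sources left out.

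Set
\begin{equation}\label{eq:t}
t=d+s+\sqrt{dsL}+100\,\eps dL,\qquad J=\lceil dL/t\rceil .
\end{equation}
If $s=0$ we use learner (b), and if $t\ge dL$ we use learner (a). Otherwise we form six disjoint groups of $n_0=\lfloor n/6\rfloor$ sources and give two groups $A,A'$ to each of three voters. For $r\ge s$, a voter defines
\begin{align}
\widehat V_r&=\{h\in\cH:\ h\text{ errs on at most $r$ of the sources }T_i,\ i\in A\},\nonumber\\
\Lambda(r)&=\max_{\mu}\ \min_{B\subset A',\,|B|\le s}\ \Ent_\mu(A'\setminus B).\label{eq:Lambda}
\end{align}
Here $\mu$ ranges over finitely supported distributions on $\widehat V_r$, and $\Ent_\mu(I)$ is the Shannon entropy of the label pattern of $h\sim\mu$ on the points of the sources $T_i$, $i\in I$. The set $\widehat V_r$ contains $h^*$, and the maximum is attained because there are finitely many patterns.

The function $\Lambda$ is nondecreasing with values in $[0,dL]$, and $dL\le Jt$. Hence there is a $j\in\{1,\ldots,J\}$ with
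\begin{equation}\label{eq:plateau}
\Lambda((2j+1)s)\le\Lambda((2j-1)s)+t .
\end{equation}
The voter takes the first such $j$ and returns a maximizer $\mu$ for $\Lambda((2j-1)s)$. From the three distributions $\mu_1,\mu_2,\mu_3$, the learner outputs
\begin{equation}\label{eq:vote}
\hat h(x)=\mathbf 1\Big\{\sum_{v=1}^3\mu_v\{h:h(x)=1\}\ge\frac32\Big\}.
\end{equation}

\begin{theorem}\label{thm:re}
For every realizable $P$ and every adversary, this learner has error at most $C(t+\ld)/N$ with probability at least $1-\delta$. Together with Proposition~\ref{prop:base}(b), this gives
\begin{equation}\label{eq:upper}
\cE_{\rm re}(d)\le C\,\frac{d+s+\ld+\min\{ds,\ \sqrt{dsL}+\eps dL\}}{N}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:re}.
\end{proof}

In particular, the optimal clean rate survives the corruption of $\min\{d,n\}/L$ sources. The learner is deterministic and improper, and we make no claim about its running time.

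\subsection{Example with One Sample per Source}

\begin{corollary}\label{cor:nasty}
For $m=1$ and $s\le n/3$,
\[
\cE_{\rm re}(d)=\Theta\bigg(\min\bigg\{1,\ \eps+\frac{d+\ld}{n}
+\min\Big\{\eps d,\ \sqrt{\frac{\eps d\log(en/d)}{n}}\Big\}\bigg\}\bigg).
\]
\end{corollary}
\begin{proof}
Here $dL\le n$, so $\eps dL\le s$. Apply \eqref{eq:upper} and Proposition~\ref{prop:lowre} below.
\end{proof}

For instance, if $s=d$, $L\le d^2$ and $\delta$ is constant, the minimax error is $\Theta(d\sqrt L/n)$. This is the geometric mean of the optimal clean rate $d/n$ and the rate $dL/n$ of empirical risk minimization.

\section{Necessary Condition and Optimality}\label{sec:lower}

We now bound the error of arbitrary learners from below. The agnostic bound combines known arguments.

\begin{proposition}\label{prop:lowag}
For every class of VC dimension $d$,
\[
\cE_{\rm ag}(\cH)\ge c\min\big\{1,\ \sqrt{(d+\ld)/N}+\eps/\sqrt m\big\}.
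\]
\end{proposition}
\begin{proof}
The first term is the classical bound for clean data \cite[Theorem 5.2]{AB}. For the second, take a point $x$ on which two hypotheses disagree, and let $\gamma=\eps/(30\sqrt m)$. Let $P_\pm$ put all mass on $x$, with label $1$ having probability $1/2\pm\gamma$. By Pinsker's inequality, $P_+^m$ and $P_-^m$ are within total variation distance $3\gamma\sqrt m=\eps/10$.

Under $P_+$, the adversary converts each source to a $P_-$ source by a maximal coupling, provided that at most $s$ sources change. By Markov's inequality, this succeeds with probability at least $0.9$. Under $P_-$ it does nothing. In one of the two situations, the learner therefore picks the wrong label with probability at least $0.45$, and its excess risk is then $2\gamma$.
\end{proof}

\begin{proposition}\label{prop:lowre}
Let $\cH_d$ consist of the indicators of subsets of $\mathbb N$ with at most $d$ elements, a class of VC dimension $d$. Then
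\begin{equation}\label{eq:lower}
\cE_{\rm re}(\cH_d)\ge c\min\bigg\{1,\ \frac1N\Big(d+s+\ld
+\min\Big\{ds,\ \sqrt{dsL}+\frac{d\log L}{\log(e/\eps)}\Big\}\Big)\bigg\}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}. The proof rests on the following dilemma. A learner that distrusts points seen only $k$ times with label $1$ loses about $dk/N$ on clean data. Against a learner that trusts them, the adversary finds $s/k$ negative points of mass about $L/N$ that are missing from the sample, and shows each of them $k$ times with label $1$. This costs about $sL/(kN)$. The two losses balance at $k=\sqrt{sL/d}$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
(i) For every class of VC dimension $d$,
\[
\cE_{\rm ag}(\cH)=\Theta\Big(\min\Big\{1,\ \sqrt{\frac{d+\ld}{N}}+\frac{\eps}{\sqrt m}\Big\}\Big).
\]
(ii) If $\eps L\le\max\{1,n/d\}$ or $L\ge ds$, then
\[
\cE_{\rm re}(d)=\Theta\Big(\min\Big\{1,\ \frac{d+s+\ld+\min\{ds,\sqrt{dsL}\}}{N}\Big\}\Big).
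\]
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:ag}, Proposition~\ref{prop:lowag} and the standard bound $\Rad_N\le C\sqrt{d/N}$ \cite{BLM}. For (ii), compare \eqref{eq:upper} with \eqref{eq:lower}. If $\eps L\le1$, then $\eps dL\le d$. If $\eps dL\le n$, then $(\eps dL)^2\le\eps dLn=dsL$. If $L\ge ds$, the inner minimum equals $ds$ in both bounds.
\end{proof}

\begin{remark}\label{rem:gap}
Part (ii) covers all cases with $n\ge dL$, all cases with $\eps\le1/L$, and the limit $m\to\infty$ with $n$ and $d$ fixed. It does not cover $\max\{1,n/d\}/\eps<L<ds$. In that range \eqref{eq:upper} and \eqref{eq:lower} still hold, but they may differ by a factor $O(\eps L)$, and we do not know the exact rate.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the agnostic minimax rate of learning from corrupted sources for all parameters, and the realizable rate outside the range in Remark~\ref{rem:gap}. In the agnostic case the adversary adds a term that does not depend on the class. In the realizable case its effect interacts with the VC dimension through the term $\sqrt{dsL}/N$. It remains to close the gap in that range, and to find out whether the realizable rate can be attained efficiently with an oracle for empirical risk minimization.

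\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}

\section{Proof of Theorem \ref{thm:ag}}\label{app:ag}

We use symmetrization and McDiarmid's inequality \cite{BLM}. The latter states that a function of $k$ independent variables, which changes by at most $b$ when one variable changes, exceeds its mean by more than $b\sqrt{ku/2}$ with probability at most $e^{-u}$. We also use the following inequality.

\begin{lemma}[Contraction \cite{Maurer}]\label{lem:contr}
Let $\varphi:\mathbb R^p\to\mathbb R$ be $b$-Lipschitz with $\varphi(0)=0$, and let $U\subset(\mathbb R^p)^k$. Then
\[
\mE\sup_{u\in U}\Big|\sum_i\sigma_i\varphi(u_i)\Big|
\le2\sqrt2\,b\sum_{l=1}^p\mE\sup_{u\in U}\Big|\sum_i\sigma_iu_{il}\Big| .
\]
\end{lemma}
This form follows from the one without absolute values by adding $0$ to $U$ and using $\pm\varphi$. Let $\Delta=\Rad_N+\sqrt{\ld/N}$.

\emph{The median.} For a set $I$ of sources, let $W_I=\sup_f|\sum_{i\in I}\sum_j(f(z_{ij})-Pf)|$. Jensen's inequality and symmetrization give $\mE W_I\le2N\Rad_N$. By McDiarmid's inequality and a union bound over the $2^n$ sets, with probability at least $1-\delta/2$,
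\[
\max_IW_I\le2N\Rad_N+\sqrt{N(n+1+\ld)/2}.
\]
At least $n/2-s\ge n/6$ clean sources have average at least $\theta_0(f)$, and at least $n/6$ have average at most $\theta_0(f)$. Hence, for all $f$,
\[
|\theta_0(f)-Pf|\le\frac6N\max_IW_I\le12\Delta+\frac6{\sqrt m}.
\]
If $\Delta\ge1/\sqrt m$, the constraint in \eqref{eq:est} gives $|\hat\theta(f)-Pf|\le36\Delta$, and we are done. Assume from now on that $\Delta<1/\sqrt m$. Then $Pf$ is feasible in \eqref{eq:est}.

\emph{Inverting $g$.} Put $b=|\hat\theta(f)-Pf|\le36/\sqrt m$. The argument of $g(\theta)$ is $m\arctan(\omega\theta)$. The angle $\alpha$ between $g(\hat\theta(f))$ and $g(Pf)$ therefore satisfies $m\omega b/2\le\alpha\le m\omega b\le1$. Both numbers have modulus at least one, so their distance is at least $\sin\alpha\ge m\omega b/4$. By the minimality in \eqref{eq:est} and the bound $|\Phi_f|\le2$,
\begin{equation}\label{eq:inv}
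b\le\frac{288}{\sqrt m}\Big|\frac1n\sum_i\Phi_f(T_i)-g(Pf)\Big|\le\frac{288}{\sqrt m}(4\eps+W),
\end{equation}
where $W=\sup_f|n^{-1}\sum_i\Phi_f(S_i)-g(Pf)|$.

\emph{Bounding $W$.} Changing one source changes $W$ by at most $4/n$. Thus $W\le\mE W+C\sqrt{\ld/n}$ with probability at least $1-\delta/2$.

Write $\Phi_f(S_i)=e^{\xi_{fi}}$, where $\xi_{fi}=\sum_j\psi(f(z_{ij}))$ and $\psi(u)=\log(1+\iota\omega u)$. The function $\psi$ is $\omega$-Lipschitz with $\psi(0)=0$, and $0\le\mathrm{Re}\,\xi_{fi}\le1/2$. Let $\tilde\xi_{fi}=\xi_{fi}-\mE\xi_{fi}$. Since $|e^{\mE\xi_{fi}}|\le2$,
\[
nW\le2\sup_f\Big|\sum_i\big(e^{\tilde\xi_{fi}}-\mE e^{\tilde\xi_{fi}}\big)\Big| .
\]
The map $z\mapsto e^z-1$ is $2$-Lipschitz on the strip $|\mathrm{Re}\,z|\le1/2$. Symmetrization and Lemma~\ref{lem:contr}, applied to its real and imaginary parts, give
\[
n\,\mE W\le C\,\mE\sup_f\Big|\sum_i\sigma_i\tilde\xi_{fi}\Big|
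\le2C\,\mE\sup_f\Big|\sum_i\tilde\xi_{fi}\Big| .
\]
For the second inequality, split the sum according to the sign of $\sigma_i$ and apply Jensen's inequality to each part, using that the summands are independent and centered. The last sum is the centered empirical process of $\psi\circ f$ on all $N$ examples. A second use of symmetrization and Lemma~\ref{lem:contr} bounds its expected supremum by $C\omega N\Rad_N$. Hence $\mE W\le C\sqrt m\,\Rad_N$, and \eqref{eq:inv} gives the first claim. The excess risk is at most $2\sup_f|\hat\theta(f)-Pf|+1/N$. \qed

\section{Proof of Proposition \ref{prop:base}}\label{app:base}

Let $D$ be the law of $x$, and let $E_h=\{x:h(x)\ne h^*(x)\}$.

We use the following observation twice. Let $I$ contain each of $n_0$ sources independently with probability $1/2$, and let $R$ be a fixed set of at most $r\le2n_0/3$ of them. Then
\begin{equation}\label{eq:thin}
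\Pr\big(I\cap R=\emptyset,\ |I|\ge n_0/6\big)\ge2^{-r-1}.
\end{equation}
Indeed, $I$ avoids $R$ with probability $2^{-|R|}$. Independently, it contains at least half of the other sources with probability at least $1/2$.

\begin{lemma}\label{lem:local}
Consider $n_0$ clean sources, and let $N_0=n_0m$ and $r\le2n_0/3$. Let $V_r$ be the set of $h\in\cH$ that err on at most $r$ of them. For every fixed set $G$ and every $u\ge0$, with probability at least $1-e^{-u}$,
\[
\sup_{h\in V_r}N_0D(E_h\cap G)\le C\big(d\log(e+N_0D(G)/d)+r+u\big).
\]
\end{lemma}
\begin{proof}
The double sample argument \cite{BEHW} gives the following bound for any family of sets, when $\gamma M\ge8$. The probability that some member of mass at least $\gamma$ contains none of $M$ i.i.d.\ points is at most $2^{1-\gamma M/2}$ times the expected number of traces of the family on $2M$ i.i.d.\ points.

For the family $\{E_h\cap G\}$, apply Sauer's lemma to the points that fall in $G$. The expected number of traces is at most
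\[
\sum_{k\le d}\binom{2M}{k}D(G)^k\le\big(e\max\{1,2MD(G)/d\}\big)^d .
\]
Suppose that some $h\in V_r$ has $D(E_h\cap G)\ge\gamma$. By \eqref{eq:thin}, with probability at least $2^{-r-1}$ over $I$, this $h$ errs on no source of $I$ and $|I|\ge n_0/6$. Apply the bound above to each fixed such $I$, with $M=|I|m\in[N_0/6,N_0]$. For $\gamma N_0\ge48$, the probability that such an $h$ exists is then at most
\[
2^{r+2-\gamma N_0/12}\big(e\max\{1,2N_0D(G)/d\}\big)^d .
\]
Solving for $\gamma$ proves the lemma.
\end{proof}

For (a), the hypothesis errs on at most $2s\le2n/3$ sources of $S$. Apply Lemma~\ref{lem:local} with $n_0=n$ and with $G$ the whole domain.

For (b), we use the theorem of \cite{Hanneke}: on $M$ clean realizable examples, Hanneke's learner has error at most $C(d+u)/M$ with probability at least $1-e^{-u}$, for every $u\ge0$. This settles $s=0$. For $s\ge1$, each group has at least $N/(6s)$ examples. Let $e_k$ be the error of the learner on the clean version of group $k$. The $e_k$ are independent, and they are stochastically dominated by $Cs(d+U_k)/N$, where the $U_k$ are independent standard exponential variables.

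Wherever the vote is wrong, at least $s/2$ uncorrupted groups are wrong. Its error is therefore at most $(2/s)\sum_ke_k$. The claim follows from $\Pr(\sum_kU_k>u)\le2^{3s}e^{-u/2}$. \qed

\section{Proof of Theorem \ref{thm:re}}\label{app:re}

We need two more lemmas. The first says that a class has a net that is not much larger than its number of patterns on the sample, even after some sources are removed. For $V\subset\cH$, let $\Pi(V,I)$ be the number of label patterns of $V$ on the clean points of the sources in $I$. We use the same notation for a sequence of points. Distances between hypotheses are measured by $D(h\ne h')$.

\begin{lemma}\label{lem:net}
Let $V\subset\cH$ be fixed and nonempty, let $A'$ be a set of $n_0$ clean sources, and let $N_0=n_0m$ and $\rho=8d/N_0$. Partition $V$ according to the pattern on $A'$. In each part, choose a maximal subset with pairwise distances greater than $\rho$, and let $\cN$ be the union of these subsets. Then, for $r\le2n_0/3$,
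\[
\mE\bigg[\frac{|\cN|}{\min_{|R|\le r}\Pi(V,A'\setminus R)}\bigg]\le2^{r+2}\,12^{2d}.
\]
\end{lemma}
\begin{proof}
We use two facts from \cite{HLW} about classes of VC dimension at most $d$. First, the one-inclusion predictor trained on $N_0$ i.i.d.\ examples has expected error at most $2d/N_0$ for every target in the class. Second, among $\Pi$ patterns on a finite sequence, at most $d\,\Pi$ pairs differ in exactly one coordinate.

The first step is the packing argument of Haussler \cite{Haussler}. Let $\cP\subset V$ be finite with pairwise distances greater than $\rho$, and let $\tilde S$ consist of $N_0$ fresh points. Targets in $\cP$ with the same pattern on $\tilde S$ yield the same predictor, and at most one of them is within $\rho/2$ of it. Averaging over the targets gives
\[
\frac\rho2\Big(1-\frac{\mE\,\Pi(\cP,\tilde S)}{|\cP|}\Big)\le\frac{2d}{N_0}=\frac\rho4 .
\]
Thus $|\cP|\le2\,\mE\,\Pi(\cP,\tilde S)$, which also shows that $\cN$ is finite. Let $U$ be the $2N_0$ points of $A'$ and $\tilde S$. Summing over the parts gives $|\cN|\le2\,\mE_{\tilde S}\Pi(V,U)$.

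Next, suppose that $V$ has $\Pi$ patterns on $k$ points, and that $e_l$ pairs of them differ only in coordinate $l$. Deleting that coordinate leaves $\Pi-e_l\ge\Pi/2$ patterns. For a uniformly random $l$,
\[
\mE\frac{\Pi}{\Pi-e_l}\le1+\frac{2\,\mE e_l}{\Pi}\le1+\frac{2d}{k}.
\]
Delete random coordinates of $U$ one at a time. Since the points of $U$ are exchangeable, every fixed $I\subset A'$ with $|I|\ge n_0/6$ satisfies
\[
\mE\frac{\Pi(V,U)}{\Pi(V,I)}\le\prod_{k=|I|m+1}^{2N_0}\Big(1+\frac{2d}{k}\Big)\le12^{2d}.
\]

Finally, $\Pi(V,I)\le\Pi(V,A'\setminus R)$ whenever $I\cap R=\emptyset$. By \eqref{eq:thin},
\[
\max_{|R|\le r}\frac1{\Pi(V,A'\setminus R)}\le2^{r+1}\,\mE_I\frac{\mathbf 1\{|I|\ge n_0/6\}}{\Pi(V,I)} .
\]
Multiply by the bound on $|\cN|$ and take expectations.
\end{proof}

The second lemma bounds the overlap of two independent error sets; compare \cite{AHLZ,RZ}. We note first that, for $z\ge0$,
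\begin{equation}\label{eq:mono}
\frac{\partial}{\partial a}\big[a\log(e+z/a)\big]\ge1 .
\end{equation}
Indeed, the derivative is $\log(e+w)-w/(e+w)$ with $w=z/a$, which equals $1$ at $w=0$ and increases in $w$.

\begin{lemma}\label{lem:overlap}
Let $M>0$, and let $a_0\ge1$ be an integer. Let $E_1,E_2$ be independent random sets. Suppose that each of them satisfies, for every fixed $G$ and every $u\ge0$,
\begin{equation}\label{eq:hyp}
\Pr\big(MD(E\cap G)>a_0\log(e+MD(G)/a_0)+u\big)\le e^{-u}.
\end{equation}
Then $\mE\exp(cMD(E_1\cap E_2))\le e^{Ca_0}$.
\end{lemma}
\begin{proof}
Fix an integer $a\ge a_0$, let $\lambda=(M/a)D$, and let $E$ be either set. By \eqref{eq:mono},
\[
\Pr\big(\lambda(E\cap G)>\log(e+\lambda(G))+u/a\big)\le e^{-u}.
\]
Let $q$ be a fixed probability density with respect to $\lambda$. For $k\ge0$, the set $G_k=\{8^{-k-1}<q\le8^{-k}\}$ has $\lambda(G_k)\le8^{k+1}$. Apply the last display to $G_k$ with $u+k+1$ in place of $u$, and use $q^{1/3}\le q$ where $q>1$. With probability at least $1-e^{-u}$,
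\begin{equation}\label{eq:step}
\int_Eq^{1/3}d\lambda\le1+\sum_{k\ge0}2^{-k}\Big(\log(e+8^{k+1})+\frac{u+k+1}{a}\Big)
\le C_1\Big(1+\frac ua\Big).
\end{equation}

For $x=(x_1,\ldots,x_a)$, let $p(x)=\Pr(x\in E^a)$, and let $Q=\int p^2d\lambda^a$. We claim that $Q\le C_2^a$, and we may assume $Q>0$. Factor the probability density $p^2/Q$ as $\prod_{j=1}^aq_j(x_j\mid x_{<j})$.

For an integer $l\ge0$, put $u_l=l+1+\log(2a)$ and $b_l=C_1(1+u_l/a)$. Call $x$ \emph{$l$-good for $E$} if $x\in E^a$ and
\[
\int_Eq_j(\cdot\mid x_{<j})^{1/3}d\lambda\le b_l\qquad\text{for all }j\le a .
\]
Suppose that $e^{-l-1}<p(x)\le e^{-l}$. By \eqref{eq:step}, the probability that one of these $a$ inequalities fails is at most $ae^{-u_l}\le p(x)/2$. Hence $p(x)\le2\Pr(x\text{ is $l$-good})$.

For every fixed $E$, integrating out $x_a,x_{a-1},\ldots,x_1$ in this order gives
\[
\int\mathbf 1\{x\text{ is $l$-good}\}\prod_jq_j^{1/3}\,d\lambda^a\le b_l^a .
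\]
Splitting according to the size of $p(x)$, and using $b_l^a\le(6C_1)^ae^{u_l/6}$, we obtain
\[
Q^{2/3}=\int p^{4/3}\prod_jq_j^{1/3}\,d\lambda^a\le\sum_{l\ge0}2e^{-l/3}b_l^a\le C^a .
\]
This proves the claim.

Let $p_1,p_2$ correspond to $E_1,E_2$. By independence and the Cauchy--Schwarz inequality,
\[
\mE\big[\lambda(E_1\cap E_2)^a\big]=\int p_1p_2\,d\lambda^a\le C_2^a .
\]
By Markov's inequality, $X=MD(E_1\cap E_2)/(eC_2)$ satisfies $\Pr(X>a)\le e^{-a}$ for every integer $a\ge a_0$. Hence $\mE e^{X/2}\le e^{a_0/2}+\sum_{a\ge a_0}e^{(a+1)/2-a}\le e^{Ca_0}$.
\end{proof}

We now prove the theorem. By Proposition~\ref{prop:base}, we may assume that $s\ge1$ and $t<dL$. Then \eqref{eq:t} gives $\eps<1/100$, so that $n>100$ and $n_0\ge n/7$. Let $r^*=2Js$. Since $J\le2dL/t$, $t^2\ge dsL$ and $t\ge100\eps dL$,
\begin{equation}\label{eq:rstar}
r^*\le\frac{4sdL}{t}\le\min\Big\{4t,\frac n{25}\Big\}\le\frac{2n_0}3,
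\qquad\text{and hence}\qquad J\le2t .
\end{equation}

\emph{Step 1: two events for the clean data.} For voter $v$ with groups $A,A'$ and for $1\le j\le J$, let $V_{v,j}$ be the set of $h\in\cH$ that err on at most $2js$ of the \emph{clean} sources $S_i$, $i\in A$. This set is independent of the clean sources in $A'$. Let $\cN_{v,j}$ be its net from Lemma~\ref{lem:net}, and let $\nu_{v,j}$ be the uniform distribution on $\cN_{v,j}$. These objects are functions of $P$ and of the clean data of voter $v$. They are therefore independent across voters.

Draw $h$ from $\nu_{v,j}$. By Lemma~\ref{lem:local}, \eqref{eq:mono} and \eqref{eq:rstar}, the random set $E_h$ satisfies \eqref{eq:hyp} with $M=cN$ and $a_0=\lceil Ct\rceil$. Apply Markov's inequality to the conclusions of Lemmas~\ref{lem:net} and~\ref{lem:overlap}, and take a union bound over at most $6J^2\le24t^2$ events. With probability at least $1-\delta$, for all $v\ne w$ and all $j,j'$,
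\begin{align}
\log|\cN_{v,j}|&\le\min_{|R|\le r^*}\log\Pi(V_{v,j},A'\setminus R)+C(t+\ld),\label{eq:ev1}\\
\log\mE_{h\sim\nu_{v,j},\,h'\sim\nu_{w,j'}}e^{cND(E_h\cap E_{h'})}&\le C(t+\ld).\label{eq:ev2}
\end{align}
Fix clean data for which these hold. The rest of the proof is deterministic and applies to every choice of the adversary.

\emph{Step 2: the leave-out entropy is almost maximal.} Fix a voter $v$, let $j$ be the index that it selects, and write $V=V_{v,j}$. Since $S$ and $T$ differ in at most $s$ sources,
\begin{equation}\label{eq:sand}
\widehat V_{(2j-1)s}\subset V\subset\widehat V_{(2j+1)s}.
\end{equation}
Each entropy in \eqref{eq:Lambda} is a continuous concave function of the law of the pattern on $A'$, and this law ranges over a finite-dimensional simplex. By the minimax theorem, there is a distribution $\beta$ on the sets $B\subset A'$ with $|B|\le s$ such that
\[
\Lambda((2j+1)s)=\max_\mu\mE_{B\sim\beta}\,\Ent_\mu(A'\setminus B),
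\]
where $\mu$ ranges over distributions on $\widehat V_{(2j+1)s}$.

Let $R$ consist of $B^*\cap A'$ and of all $i$ with $\beta(i\in B)>1/J$. Then $|R|\le s+Js\le r^*$, and $T$ agrees with $S$ on $A'\setminus R$. Choose one member of $V$ for each pattern on $A'\setminus R$, and let $\mu$ be uniform on these members. It is admissible by \eqref{eq:sand}.

Shearer's inequality \cite{Shearer} states that if a random set of coordinates contains each coordinate with probability at least $\kappa$, then the expected entropy of the restriction to that set is at least $\kappa$ times the full entropy. We apply it with the sources of $A'\setminus R$ as coordinates and with $\kappa=1-1/J$. Since $\log\Pi(V,A'\setminus R)\le dL\le Jt$,
\[
\Lambda((2j+1)s)\ge\Big(1-\frac1J\Big)\log\Pi(V,A'\setminus R)\ge\log\Pi(V,A'\setminus R)-t .
\]
Combining this with \eqref{eq:plateau} and \eqref{eq:ev1} gives
\begin{equation}\label{eq:ent}
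\Lambda((2j-1)s)\ge\log|\cN_{v,j}|-C(t+\ld).
\end{equation}

\emph{Step 3: each voter is close to a clean distribution.} By \eqref{eq:sand}, $\mu_v$ is supported on $V$. By the maximality in Lemma~\ref{lem:net}, every $h\in V$ can be assigned an $\bar h\in\cN_{v,j}$ that is within distance $\rho$ of $h$ and has the same pattern on the clean sources of $A'$. Let $\bar\mu_v$ be the law of $\bar h$ when $h\sim\mu_v$.

The hypothesis $\bar h$ determines the pattern of $h$ on $T_i$ for all $i\in A'\setminus B^*$. The entropy of $\bar\mu_v$ is therefore at least $\Ent_{\mu_v}(A'\setminus B^*)\ge\Lambda((2j-1)s)$. Since $\nu_{v,j}$ is uniform, \eqref{eq:ent} yields
\begin{equation}\label{eq:kl}
\mathrm{KL}(\bar\mu_v\,\|\,\nu_{v,j})\le C(t+\ld).
\end{equation}

\emph{Step 4: the vote.} Apply the change of measure inequality $\mE_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mE_\nu e^F$ to the product measures of two voters $v\ne w$. By \eqref{eq:ev2} and \eqref{eq:kl},
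\[
\mE_{\mu_v\times\mu_w}D(E_h\cap E_{h'})
\le2\rho+\mE_{\bar\mu_v\times\bar\mu_w}D(E_h\cap E_{h'})\le\frac{C(t+\ld)}N .
\]
Let $\alpha_v(x)=\mu_v\{h:x\in E_h\}$. If the vote \eqref{eq:vote} is wrong at $x$, then $\sum_v\alpha_v(x)\ge3/2$. Expanding $\prod_v(1-\alpha_v(x))\ge0$ then gives $\sum_{v<w}\alpha_v(x)\alpha_w(x)\ge1/2$. Therefore
\[
D(\hat h\ne h^*)\le2\sum_{v<w}\mE_{\mu_v\times\mu_w}D(E_h\cap E_{h'})\le\frac{C(t+\ld)}N .
\]
To obtain \eqref{eq:upper}, use this learner or learner (b), whichever has the smaller bound for the given parameters. \qed

\section{Proof of Proposition \ref{prop:lowre}}\label{app:lower}

It suffices to prove each term of \eqref{eq:lower} separately. The bound $c\min\{1,(d+\ld)/N\}$ holds already for clean data \cite{BEHW,EHKV}.

For the term $s/N$, which is due to \cite{KFAL}, give one point mass $s/(10N)$ and put the remaining mass on a point with label $0$. If the first point has label $1$, the adversary can change all its labels to $0$ with probability at least $0.9$. For one of its two possible labels, the learner therefore errs on that point with probability at least $0.45$.

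The remaining terms are $O(d+s)/N$ if $s=0$ or $L<17$, so assume that $s\ge1$ and $L\ge17$. We show that every integer $k$ with $1\le k\le\min\{s,L\}$ satisfies
\begin{equation}\label{eq:dilemma}
N\,\cE_{\rm re}(\cH_d)\ge c\min\{dk,\ j_kL\},\qquad
j_k=\max\Big\{\min\Big\{\frac d4,\frac s{2k}\Big\},\ \frac d4\Big(\frac\eps e\Big)^k\Big\}.
\end{equation}

\emph{The distribution.} Take $d$ positive points of mass $k/(40N)$ each, and $\lceil\sqrt{Nd}\rceil$ negative points of mass $L/(8N)$ each. We call the latter \emph{heavy}. Since $N/d=e^{L-1}$, the total masses of the two kinds are at most $1/40$ and $(L/4)e^{-(L-1)/2}\le1/2$. One more negative point takes the remaining mass. Let $X$ be a clean labeled sample of $n$ sources from this distribution.

A positive point occurs more than $k$ times with probability at most $1/40$. By Markov's inequality, with probability at least $0.9$, at most $d/4$ positive points do so.

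A heavy point is absent from $X$ with probability at least $e^{-L/4}$. The expected number of absent heavy points is thus at least $de^{L/4-1/2}\ge40d$. The absence indicators are negatively correlated, so the variance of this number is at most its mean. By Chebyshev's inequality, at least $d$ heavy points are absent with probability at least $0.9$. Let $\mathcal G$ be the intersection of the two events, so that $\Pr(\mathcal G)\ge0.8$.

\emph{Random names.} Rename all the points by a uniformly random permutation $\pi$, independent of $X$. Given $\pi$, the sample $\pi X$ is a clean sample from a distribution that is realizable by $\cH_d$. It suffices to bound the failure probability on average over $\pi$.

Fix a learner, and write $\hat h_Y$ for its output on data $Y$. Call a positive point $a$ \emph{trusted} if
\[
\Pr\big(\hat h_{\pi X}(\pi a)=1\mid X\big)\ge1/2,
\]
where the probability is over $\pi$ and the coins of the learner. The set of trusted points is a function of $X$. We use the following form of Markov's inequality: if each of several events has probability at least $1/2$, then at least a quarter of them occur with probability at least $1/3$.

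\emph{Case 1: with probability at least $0.4$, at most $d/2$ points are trusted.} The adversary does nothing. With probability at least $0.4/3>\delta$, the learner mislabels at least $d/8$ positive points. Its error is then at least $dk/(320N)$.

\emph{Case 2: otherwise.} With probability at least $0.4$, the event $\mathcal G$ holds and more than $d/2$ points are trusted. More than $d/4$ trusted points then occur at most $k$ times each. Among them, we can choose a set $K=K(X)$ with $j_k\le|K|\le d$ whose occurrences all lie in at most $s$ sources. Indeed, any $\lfloor s/k\rfloor\ge s/(2k)$ or fewer of them have this property. Moreover, a uniformly random set of $s$ sources contains $k$ given sources with probability at least
\[
\frac{s(s-1)\cdots(s-k+1)}{n^k}\ge\frac{(s!)^{k/s}}{n^k}\ge\Big(\frac\eps e\Big)^k .
\]
Some set of $s$ sources therefore contains all occurrences of at least $(d/4)(\eps/e)^k$ of these points.

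Let $\tau=\tau(X)$ exchange the points of $K$ with distinct absent heavy points. The adversary replaces $\pi X$ by $\pi\tau X$ and keeps all labels. This changes at most $s$ sources.

Given $X$, the permutation $\pi\tau$ is uniform. Hence each $a\in K$ satisfies $\hat h_{\pi\tau X}(\pi\tau a)=1$ with conditional probability at least $1/2$. But $\pi\tau a$ is a negative point of mass $L/(8N)$ under the true distribution. With probability at least $0.4/3>\delta$, the error is therefore at least $j_kL/(32N)$. This proves \eqref{eq:dilemma}.

\emph{Choice of $k$.} For the term $\min\{ds,\sqrt{dsL}\}$, we may assume that $d/L\le s\le dL$, since otherwise $\sqrt{dsL}\le d+s$. Take
\[
k=\min\big\{s,\ \lfloor\sqrt{sL/d}\rfloor\big\}\in[1,L].
\]
Then $sL/k\ge dk$ and $dL\ge dk$, so $j_kL\ge dk/4$. Thus \eqref{eq:dilemma} gives $c\min\{ds,\sqrt{dsL}\}$.

For the last term, take
\[
k=\min\Big\{s,\ \Big\lfloor\frac{\log L}{2\log(e/\eps)}\Big\rfloor\Big\}.
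\]
If $k=0$, then $d\log L/\log(e/\eps)\le2d$, and there is nothing to prove. Otherwise $(\eps/e)^k\ge L^{-1/2}$, so $j_kL\ge d\sqrt L/4\ge dk/4$. Thus \eqref{eq:dilemma} gives $c\min\{ds,\ d\log L/\log(e/\eps)\}$. \qed

\end{document}
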